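# Strictly Locally Testable Restarting Automata Accept All Languages with a Correctness Preserving Analysis by Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarting automata are a formal model of analysis by reduction. Mráz, Otto and Plátek made them learnable from positive data by admitting only strictly locally testable constraints (SLT-R-automata). We show that this restriction loses no language that has a correctness preserving analysis by reduction. Every such language is accepted by a nondeterministic strictly 7-testable restarting automaton with auxiliary symbols, even if the given analysis decreases a weight instead of the length. The same holds for analyses that choose the place of each reduction among boundedly many candidates defined by a regular condition. On the way we show that a correctness preserving analysis can be executed in linear time on a pointer machine.

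## 1 Introduction

In analysis by reduction a sentence is shortened step by step until its correctness is evident. A restarting automaton [6] describes each step by a local rewriting rule and two regular languages, which constrain the whole left and the whole right context. Regular languages cannot be identified from positive data. Mráz, Otto and Plátek [9] therefore required the constraints to be strictly $k$-testable, which makes them learnable when $k$ is known. They placed the resulting language class between the growing context-sensitive and the context-sensitive languages. These bounds do not tell which languages with an analysis by reduction survive the restriction.

The analyses of main linguistic interest are *correctness preserving*: a reduction of a correct sentence yields a correct sentence. The same property is singled out in [9] as the condition under which instructions can be learnt separately. Correctness preserving restarting automata accept exactly the languages of deterministic two-way restarting automata (det-RLWW-automata) [8, 11]. Some of these languages, for instance the marked copy language, are not growing context-sensitive.

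In this paper we prove that all these languages are accepted by SLT-R-automata. The single value $k=7$ suffices, and each constraint merely forbids certain letters. The result extends to *shrinking* automata, which decrease a weight instead of the length, and to the leftmost computations of arbitrary restarting automata. There are two obstacles. First, a local constraint cannot even determine the parity of the length of a context. Second, a restarting automaton has at most $n$ cycles on an input of length $n$, so it cannot afford even two cycles per simulated reduction. Our automaton accordingly does not imitate the given reductions. It verifies a record of them, using nondeterminism and auxiliary symbols, and it need not be correctness preserving itself. Whether SLT-R-automata are as powerful as unrestricted nondeterministic restarting automata remains open.

The proof has two further consequences. A correctness preserving analysis runs in linear time on a pointer machine. Direct simulation takes quadratic time and balanced trees give $O(n\log n)$, while a linear bound is known for deterministic one-way restarting automata, which accept the Church–Rosser languages [10]. Moreover, all the languages above are accepted by automata that restart immediately after rewriting (RWW-automata). This settles the correctness preserving case of the question whether such automata are as powerful as general ones (see [7]).

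The closest algorithmic work concerns the maintenance of membership in a regular language. This takes constant time under updates at the ends of a word [3], but may require time $\Omega(\log n/\log\log n)$ under updates at arbitrary positions [1, 2]. Our data structure is a variant of Simon's factorization forests [12], organized by Green's $\mathcal J$-order as in [1]. We also use the classical linear speed-up [5] and the canonical derivations of Griffiths [4].

Section 3 executes reductions on nested lists. Section 4 gives a way of programming SLT-R-automata. Section 5 shows that these automata can verify computations on nested lists, and derives the main results.

## 2 Definitions and notations

The empty word is denoted by $\lambda$, and $|w|$ is the length of $w$. We describe automata by meta-instructions, as in [9], but at first we do not restrict the lengths of the rules.

**Definition 1.** A *generalized restarting automaton* $M=(\Sigma,\Gamma,I)$ has an input alphabet $\Sigma$, a working alphabet $\Gamma\supseteq\Sigma$, and a finite set $I$ of *meta-instructions* of two kinds:

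1. $(E_l,\,x\to y,\,E_r)$, where $x\in\Gamma^+$, $y\in\Gamma^*$, and the *constraints* $E_l,E_r\subseteq\Gamma^*$ are regular;
2. $(E,\mathsf{Accept})$, where $E\subseteq\Gamma^*$ is regular.

The first kind allows the *reduction* $uxv\vdash uyv$ for $u\in E_l$ and $v\in E_r$. The first position of $x$ is the *site* of this reduction. The second kind declares the words of $E$ *simple*. The *characteristic language* $L_C(M)$ consists of the words that can be reduced to a simple word in zero or more steps, and $M$ *accepts* $L(M)=L_C(M)\cap\Sigma^*$. We call $M$

- a *restarting automaton* (RRWW-automaton) if $|x|>|y|$ in all rules;
- *shrinking* if the letters can be given positive integer weights such that $x$ is heavier than $y$ in all rules;
- *correctness preserving* if $u\in L_C(M)$ and $u\vdash v$ imply $v\in L_C(M)$.

Every restarting automaton is shrinking, and a shrinking automaton performs $O(n)$ reductions on an input of length $n$. For a class $\mathcal A$ of automata, $\mathcal L(\mathcal A)$ is the class of accepted languages.

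**Definition 2.** A language $E\subseteq\Gamma^*$ is *strictly $k$-testable* if there are $A,B,C\subseteq\Gamma^k$ with
$$E\cap\Gamma^k\Gamma^*=(A\Gamma^*\cap\Gamma^*B)-\Gamma^+(\Gamma^k-C)\Gamma^+ .$$
A *$k$-SLT-R-automaton* is a restarting automaton in which all languages $E_l,E_r,E$ are strictly $k$-testable and $|x|\le k$ holds in all rules. It is *alphabetic* if every constraint has the form $\Delta^*$ with $\Delta\subseteq\Gamma$ and every simple word has length at most one.

Note that $\Delta^*$ is strictly $k$-testable for every $k$, and that $\{\lambda\}=\emptyset^*$.

**Definition 3.** A *strategy* for $M$ is a regular language $\sigma\subseteq\Gamma^*\#\Gamma^+$, where $\#\notin\Gamma$. It *selects* the first position of $v$ in the word $uv$ if $u\#v\in\sigma$. It is *bounded* if, for some constant $h$, it selects at most $h$ positions in every word. A *$\sigma$-reduction* is a reduction whose site is selected. By $L(M,\sigma)$ we denote the set of words in $\Sigma^*$ that can be reduced to a simple word by $\sigma$-reductions.

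*Example 1.* Let $\sigma_h$ select the $h$ leftmost sites of reductions of a word, or all sites if there are fewer. By the closure properties of regular languages, this is a bounded strategy. If no word has more than $h$ sites, then $L(M,\sigma_h)=L(M)$.

If $M$ is shrinking and correctness preserving, then $L(M,\sigma_1)=L(M)$. Indeed, a word of $L_C(M)$ that is not simple has a reduction at its leftmost site, and every such reduction leads to a lighter word of $L_C(M)$.

## 3 Execution of reductions on nested lists

An *object of type* $0$ is a letter of a fixed finite alphabet. For $i\ge1$, an *object of type* $i$, also called a *list*, is a possibly empty sequence $\langle U\rangle$ of objects of types less than $i$, tagged with $i$. The *shape* of a letter is the letter itself, and the shape of a list is its type. A *row* is a sequence of objects.

The following *operations* replace adjacent objects of a row. Here $\alpha,\beta,\alpha',\beta'$ are words of letters, $X$ is an object, and all angle brackets in one operation have the same type.

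| name | operation |
|---|---|
| plain | $\alpha\to\beta$ with $\alpha\ne\lambda$, or $\alpha X\beta\to\alpha'X\beta'$ |
| wrap | $X\to\langle X\rangle$ |
| join | $\langle U\rangle\langle V\rangle\to\langle UV\rangle$ |
| left | $\langle XU\rangle\to X\langle U\rangle$ |
| right | $\langle UX\rangle\to\langle U\rangle X$ |
| drop | $\langle\,\rangle\to\lambda$ |

A *list machine* has a finite control, a one-way input, and a row of bounded length with objects of bounded type. Initially the row consists of a letter ¢, which stays at its left end. The machine sees the shapes of the objects in the row and applies operations to them. It examines an end of a list by an instruction that performs *left* (or *right*) if the list is nonempty, and *drop* otherwise. With doubly linked lists, each operation takes constant time on a pointer machine.

Fix a generalized restarting automaton $M$ and a strategy $\sigma$ with bound $h$. Choose a morphism $\varphi$ from $\Gamma^*$ onto a finite monoid $S$ such that $\varphi(u)$ determines the membership of $u$ in all languages occurring in $I$, and $\varphi(u),\varphi(v)$ determine whether $u\#v\in\sigma$. The *rank* of a word is
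$$\rho(w)=|S|+1-|S\varphi(w)S|\in\{1,\dots,|S|\}.$$
The rank of a factor of $w$ is at most $\rho(w)$. We need the stability of finite monoids:
$$\rho(uv)=\rho(u)\ \Rightarrow\ \varphi(u)\in\varphi(uv)S,\qquad \rho(uv)=\rho(v)\ \Rightarrow\ \varphi(v)\in S\varphi(uv).\tag{1}$$
For the first implication write $\varphi(u)=a\varphi(u)\varphi(v)b$ and iterate until $e=(\varphi(v)b)^j$ is idempotent. Then $\varphi(u)=\varphi(u)e$. The second implication is symmetric.

**Lemma 1.** *If $\rho(p)=\rho(s)=\rho(pys)$, then $\sigma$ selects no position of the factor $y$ in any word $upysv$.*

**Proof:** By (1) there are $a,b\in S$ with $\varphi(p)=\varphi(pys)a$ and $\varphi(s)=b\varphi(pys)$. Then $\varphi(s)a=b\varphi(p)$. Let $z$ be a word with this image. We get $\varphi(pyz)=\varphi(p)$ and $\varphi(zys)=\varphi(s)$. Thus each of the $h+1$ copies of $y$ in $up(yz)^hysv$ has a left context with image $\varphi(up)$ and a right context with image $\varphi(sv)$. A selected position of $y$ would be selected in all copies, which is impossible. □

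**Lemma 2.** *There is a list machine that stores an input of length $n$ by $O(n)$ operations. Thereafter it needs a bounded number of operations to test whether the stored word is simple, to find its $\sigma$-reductions, and to perform any one of them.*

**Proof:** A *tree* is either a letter of $\Gamma$, or a sequence $t=(t_1,\dots,t_m)$ of $m\ge2$ trees satisfying the conditions below. We use the same name for a tree and for the word it spells.

- (T1) Each $t_i$ is a letter or satisfies $\rho(t_i)<\rho(t)$.
- (T2) $\rho(t_it_{i+1})=\rho(t)$ for $1\le i<m$.

The height of a tree is at most $|S|$. A tree $t$ other than a letter is stored as two objects: a letter coding $\varphi(t)$, and a list of type $\rho(t)$ containing the stored children. The current word, if nonempty, is kept as one tree. We use two procedures.

*Concatenation.* Let $t,t'$ be trees and let $r=\rho(tt')$. If $t$ is not a letter and has rank $r$, take the sequence of its children. Otherwise take the one-element sequence $(t)$. Do the same for $t'$ and join the two sequences.

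Condition (T1) holds, and (T2) can fail only for the two trees $p,p'$ that meet at the seam. If $\rho(pp')<r$, replace them by their recursively computed concatenation. The new child has rank less than $r$. Together with either neighbour it contains a previously adjacent pair of rank $r$, so (T2) holds. At least two children remain, since $\rho(pp')=r$ when both sequences have one element. The depth of the recursion is at most $|S|$.

*Unfolding.* A letter unfolds to itself. A tree with $m\le5$ children is replaced in the row by its children, which are unfolded recursively. If $m\ge6$, it is replaced by
$$t_1,\ t_2,\ y=(t_3,\dots,t_{m-2}),\ t_{m-1},\ t_m,$$
and the four outer trees are unfolded recursively. By (T2), $y$ is a tree of rank $\rho(t)$.

We must compute $\varphi(y)$. By (1) there are $a,b\in S$ with
$$a\varphi(t_1t_2t_3t_4)=\varphi(t_3t_4),\qquad \varphi(t_{m-3}t_{m-2}t_{m-1}t_m)b=\varphi(t_{m-3}t_{m-2}).$$
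They can be found from the images of the first four and the last four children. As $y$ begins with $t_3t_4$ and ends with $t_{m-3}t_{m-2}$, we have $\varphi(y)=a\varphi(t)b$.

Both procedures take a bounded number of operations. Unfolding exposes the first letter of the tree as an object of the row. By Lemma 1, applied to $p=t_1t_2$ and $s=t_{m-1}t_m$, it also exposes all selected positions.

The input is stored by concatenating its letters one at a time. The image of the stored word tells whether it is simple. To find the $\sigma$-reductions, the machine unfolds the tree and identifies the selected letters from the images of the trees in the row. By boundedly many further unfoldings it exposes enough letters behind them to compare with the left-hand sides of all rules. The constraints are again evaluated from the images. Finally the machine rewrites the chosen factor and concatenates the trees of the row. □

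Together with Example 1 this gives our first result.

**Theorem 1.** *For every generalized restarting automaton and every bounded strategy $\sigma$, a pointer machine can perform $\sigma$-reductions in constant worst-case time each, after linear-time preprocessing. In particular, the language of every shrinking correctness preserving automaton is recognized in deterministic linear time on a pointer machine.*

## 4 A sufficient condition for SLT-R-languages

We now introduce a machine model in which SLT-R-automata can be programmed conveniently.

**Definition 4.** A *guarded machine* is a nondeterministic multitape Turing machine with finitely many additional *guarded tapes*. These have no heads and initially hold the empty word. A *guarded transition* changes the state and applies to one guarded tape an instruction
$$(A,\ x\to y,\ B),\qquad |x|,|y|\le1,$$
where the *guards* $A,B$ are sets of letters. It replaces contents $uxv$ with $u\in A^*$ and $v\in B^*$ by $uyv$.

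A language is *cheap* if, for every $\varepsilon>0$, it is accepted by a guarded machine in which each accepted word of length $n$ has an accepting computation with $O(n)$ steps, at most $\varepsilon n+O(1)$ of them guarded. The hidden constants may depend on $\varepsilon$. *Cheap functions* are defined in the same way, with the requirement that every accepting computation outputs the correct value.

Suppose that a nondeterministic linear-time procedure makes a bounded number of calls to cheap functions and cheap tests, on arguments of linear length, and accepts only if all tests succeed. Then its language is cheap, because each call can be given a sufficiently small $\varepsilon$.

**Lemma 3.** *Every cheap language $L\subseteq\Sigma^*$ is accepted by an alphabetic 7-SLT-R-automaton.*

**Proof:** *Removing the ordinary steps.* Take a guarded machine for $L$ with $\varepsilon=1/20$. We may assume that it reads its input once from left to right and that its ordinary tapes are stacks. Fix a large even constant $c\ge60$. Keep up to $2c$ top symbols of each stack in the finite control. Store the rest, $c$ symbols to a letter, on a new guarded tape, whose left end is reached by the guard $A=\emptyset$. Each stack then causes a transfer at most once in $c$ steps.

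The input is supplied on a guarded tape $0$, cut into *blocks* $u$ of length at most $c$, each written as one letter $\bar u$. The machine reads it by deleting the first block repeatedly, and guesses when it has ended. Steps that now change only the state are merged with neighbouring guarded steps. In its accepting state the machine may delete letters from all tapes other than $0$, and it may idle by applying $\lambda\to\lambda$ to a spare tape.

We obtain a machine $N$ with guarded transitions only. It accepts when it is in the accepting state and all tapes are empty, and this is possible only for inputs from $L$. If $w\in L$ has length $n$ and all blocks have length at least $c/2$, then $2(n/20+O(n/c)+O(1))$ steps suffice. We choose $c$ and $n_0$ so that this is at most $n/6$ for $n\ge n_0$. By idling, $N$ can then accept $w$ in exactly $t$ steps for every $t\ge n/6$.

*The automaton.* Let the tape alphabets of $N$ be disjoint. The *slot symbols* are their letters, a blank $\Box$, and a flag $*$. The *clock symbols* are a letter $g$ and two *control symbols* $\tau_1,\tau_2$ for every transition $\tau$ of $N$. Let $\Theta$ be the set of slot and clock symbols. Further letters $H_u$, $|u|\le c$, serve to prepare the tape:

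- (a) $(\{\lambda\},\ v\to\Box\,\tau_1\,\Box\,g\,H_v,\ \Gamma^*)$, for $v\in\Sigma^6$ and $\tau$ leaving the initial state;
- (b) $(\Gamma^*,\ H_uv\to\Box\,g\,\Box\,g\,H_{uv},\ \Gamma^*)$ and $(\Gamma^*,\ H_uv\to\overline{uv}\,g\,\Box\,g\,H_\lambda,\ \Gamma^*)$, for $v\in\Sigma^5\cup\Sigma^6$ with $|uv|\le c$;
- (c) $(\Gamma^*,\ H_\lambda\to\lambda,\ \{\lambda\})$.

The control symbol advances by

- (d) $(\Theta^*,\ \tau_1sg\to s\tau_2,\ \Theta^*)$ and $(\Theta^*,\ \tau_2sg\to s\tau'_1,\ \Theta^*)$, where $s$ is a slot symbol or $\lambda$, and $\tau'$ starts in the state in which $\tau$ ends.

Let $\tau$ apply $(A,x\to y,B)$ to the tape with alphabet $T$. For $j=1,2$ let $\Theta_j$ consist of $\Box$, $g$, $\tau_j$ and the letters of all other tapes. Put $x'=x$ if $x\ne\lambda$, and $x'=\Box$ otherwise. We add

- (e) $((\Theta_1\cup A)^*,\ x'z\Box\to z{*},\ (\Theta_1\cup B)^*)$, for $z\in\Theta_1^*$ with $|z|\le1$;
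- (f) $((\Theta_2\cup T)^*,\ {*}z\Box\to zy,\ (\Theta_2\cup T)^*)$, for $z\in\Theta_2^*$ with $|z|\le5$, if $y\ne\lambda$. If $y=\lambda$, we use the rule ${*}\to\lambda$ with the same constraints.

The one-letter word $\tau_2$ is simple if $\tau$ ends in the accepting state. Inputs of length between $2$ and $n_0$ can alternatively be collected from left to right into a single new letter, which is simple if the input is in $L$. Words of $L$ of length at most one are simple as well. All rules shorten the word, and their left-hand sides have length at most $7$.

*Only words of $L$ are accepted.* Consider an accepting computation starting with (a). Instructions (d)–(f) are blocked until (c) has been used. At that moment the word has the form
$$s_1\,\tau_1\,s_2\,g\,s_3\,g\cdots s_{2t}\,g,\tag{2}$$
where the $s_i$ are blanks and blocks, and the blocks spell the input. From then on there is exactly one control symbol. All letters $g$ must disappear, so the applications of (d) divide the rest of the computation into exactly $2t$ *phases*.

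Instruction (e) requires that no flag is present, and it creates one. Hence there is never more than one flag. A phase with control symbol $\tau_1$ admits at most one application of (e) and none of (f). A phase with $\tau_2$ admits at most one application of (f) and none of (e). In both cases the instruction must belong to $\tau$.

Each application of (e) or (f) decreases the number of slot symbols by one, while (d) preserves it. All $2t$ slot symbols must disappear. Therefore *every phase contains exactly one such application*.

Regard the projections of the word onto the tape alphabets as the tapes of $N$. Since $z$ contains no letter of $T$, the phases $\tau_1$ and $\tau_2$ together execute the transition $\tau$, including its guards. Thus $N$ accepts, and the input is in $L$.

*All words of $L$ are accepted.* Let $w\in L$ have length $n\ge n_0$, where we may assume $n_0\ge c$. Use (a)–(c) to produce (2) with blocks of lengths between $c/2$ and $c$. Then $t\ge n/6$. Each of the $t$ *pairs* $(s_{2i-1},s_{2i})$ is either blank or consists of a block and a blank. No two pairs containing blocks are adjacent. Fix an accepting computation of $N$ with $t$ steps.

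A *cell* is a letter inserted on a tape, together with the letters that successively replace it. A step $\lambda\to\lambda$ counts as inserting a cell and deleting it at once. By keeping deleted cells as invisible letters, we order all cells of each tape linearly, in agreement with its contents at all times.

Now assign one pair to each step. A step deleting a block receives the pair containing that block. The other steps receive the blank pairs from left to right: tape by tape, on each tape cell by cell, and for each cell in chronological order.

We simulate the steps so that every tape letter waits in the first slot of the pair of the next step that touches it. The letters of each tape then appear in their proper order, so the guards hold. Instruction (e) acts within the pair of the current step. If $y\neq\lambda$, instruction (f) puts $y$ into the first slot of the next blank pair. It passes at most one pair belonging to a block and three clock symbols, so $|z|\le5$. Instruction (d) is applicable when needed, since at most one slot symbol lies between consecutive clock symbols. After $t$ steps only an accepting control symbol remains. □

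We need two cheap subroutines. An *editor* works on a sequence of words, called *segments*, with a cursor between two segments or at an end. Initially the sequence is empty. A command moves the cursor over one segment, or inserts a one-letter segment immediately to its right, or concatenates the two segments to its right. A *script* is an executable sequence of commands. Its *text* is the concatenation of the final segments.

**Lemma 4.** *Over any fixed alphabet, the text is a cheap function of the script.*

**Proof:** By appending linearly many commands we may assume that the script ends with one segment. Let $n$ be its length, let $b$ be a large constant, and put $c=b^2$.

The sequence of segments is kept on two ordinary stacks that meet at the cursor, with one symbol per segment. A segment of fewer than $c$ letters is *short* and is stored in this symbol. Of a *long* segment, the symbol stores a prefix and a suffix, each of fewer than $c$ letters. The part between them lies on a guarded tape as a sequence of blocks, each a word of fewer than $2c$ letters, enclosed by two *fences*. The long segments appear there in their proper order.

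Two kinds of *updates* of the guarded tape suffice: inserting a fence into a gap of the sequence of fences that contains no block, and turning a fence into a block. They are used as follows.

1. If two short segments form a long one, insert three fences and turn the middle one into a block.
2. If a short segment is attached to a long one, add it to the stored prefix or suffix. If this reaches length $c$, insert a new fence outside the old one, and move the prefix or suffix into a block that replaces the old fence.
3. If two long segments are concatenated, turn the two inner fences into blocks holding the inner suffix and prefix.

Whenever case 1 or 2 causes updates, at least $c$ letters move to the guarded tape for good. Case 3 occurs no more often than case 1. So there are $O(n/c)$ updates.

It remains to address the fences by guards. We insert *delimiters* that divide the sequence of fences into *pages*. Each page has between $b$ and $2b$ fences, except that a sole page may have fewer. The fences of a page carry the numbers $1,2,\dots$. One page is *current*. Delimiters to its left are written $\lhd$, and those to its right $\rhd$. Rewriting the last $\lhd$ or the first $\rhd$ makes an adjacent page current in one guarded step. A guard that forbids $\rhd$ on the left and $\lhd$ on the right confines a step to the current page, where a number identifies a fence.

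For an update, make the page concerned current. Give the fences of this page and of one adjacent page, if there is one, temporary names that are unique on the tape, and delete the delimiter between the two pages. Guards can now address each of these fences and each gap of the merged page. Perform the update, cut the merged page into pages of admissible sizes, and renumber their fences. This costs $O(b)$ guarded steps. The positions of delimiters relative to blocks play no role.

If the cursor makes $j$ moves between two updates, it passes at most $2j$ fences. So the current page has to be shifted at most $2j/b+O(1)$ times before the second update. The machine finds the required shift and fence number in ordinary linear time. For this it keeps an ordinary copy of the sequence of fences and delimiters, in which it follows the cursor, and a signed count of the delimiters passed.

At the end the text is read off by deleting the letters of the guarded tape from left to right. The number of guarded steps is $O(bn/c+n/b+1)=O(n/b+1)$, with a constant independent of $b$. □

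Next consider a stack of counters, initially empty. The command $\mathsf{new}$ pushes a counter with value $0$. The commands $+$ and $-$ change the top counter by one, $\mathsf{add}$ replaces the two top counters by their sum, and $\mathsf{zero}$ removes the top counter, which must be $0$. A sequence of commands is *legal* if it can be executed without any counter becoming negative.

**Lemma 5.** *The set of legal sequences is cheap.*

**Proof:** Let $c$ be a large constant. For a counter, let $p$ and $m$ be the numbers of increments and decrements that have contributed to it, and let $q=\lfloor p/c\rfloor-\lfloor m/c\rfloor$. Its value is nonnegative iff $q>0$, or $q=0$ and $p\bmod c\ge m\bmod c$. It is zero iff $q=0$ and the two remainders agree.

An ordinary stack holds the two remainders and a bit telling whether $q>0$. For each counter with $q>0$, in the order of the stack, a guarded tape holds the word $\#\bullet^q$. A carry out of a remainder changes $q$ by one. It is handled by $O(1)$ guarded steps at the right end of the tape, which also update the bit. In an addition the carry of $p$ is handled first, and the machine rejects if $q$ would become negative. Adding two counters with positive $q$ also requires deleting the last $\#$, which is one guarded step.

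A command increases the sum of all remainders by at most one, and a carry decreases it by $c$. So $n$ commands cause at most $n/c$ carries. Each $\#$ is created by a carry. Hence there are $O(n/c)$ guarded steps. □

## 5 Correctness preserving analysis and the class of SLT-R-languages

We shall guess a computation of the list machine of Lemma 2 and verify it by opening the lists, one type at a time. Once a list is opened, consecutive operations may lie far apart. We therefore reorder the operations, and we first show that reorderings can be checked cheaply.

Fix a finite set of named string rewriting rules $\alpha\to\beta$ with $\alpha\ne\lambda$. A *derivation* always leads from ¢ to $\lambda$. Each step consumes occurrences of symbols, its *inputs*, and creates new occurrences, its *outputs*. Two consecutive steps may be *swapped* if the inputs of the second are present and adjacent already before the first. Derivations related by a sequence of swaps are *equivalent*. A swap does not change which step consumes which occurrence. Moreover:

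(∗) If the inputs of a step are present and adjacent at an earlier moment, then swaps can move the step to that moment.

Indeed, each intermediate step replaces a nonempty factor disjoint from these inputs, so they stay adjacent.

A *program* describes a derivation by a word of rule names and cursor moves $\leftarrow,\rightarrow$. The cursor starts in front of ¢. A rule is applied to the factor whose last symbol is immediately to the right of the cursor, and it leaves the cursor in front of its outputs. Two stacks suffice to check in linear time that a word is a program.

For an occurrence $e$ in a derivation $D$ we define a word $\operatorname{code}(e)$. If $e$ is the rightmost input of a step with rule $\pi$ and outputs $e_1,\dots,e_m$, then
$$\operatorname{code}(e)=\pi\operatorname{code}(e_1)\cdots\operatorname{code}(e_m).$$
Otherwise $\operatorname{code}(e)$ is the letter $\rightarrow$. Let $\operatorname{code}(D)$ be the code of the initial occurrence. Its length is linear in the number of steps, and it is invariant under swaps. It describes a leftmost derivation in the spirit of [4].

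**Lemma 6.** *The word $\operatorname{code}(D)$ is a program of a derivation equivalent to $D$. The set of pairs of programs of equivalent derivations is cheap.*

**Proof:** We execute $\operatorname{code}(D)$ and maintain the following invariant. The steps executed so far begin a derivation equivalent to $D$. No occurrence to the left of the cursor is a rightmost input. The unread part of the program is the concatenation of the codes of the occurrences to the right of the cursor.

Let $e$ be the first occurrence to the right of the cursor. If it is not a rightmost input, the cursor moves over it. Otherwise, no step can act to the left of $e$ before $e$ is consumed, since the rightmost input of the first such step would lie to the left of the cursor. So the inputs of the step consuming $e$ are already present and adjacent, and by (∗) this step can be executed next. When nothing remains to the right of the cursor, no rightmost input is left, so all steps have been executed.

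Consequently two derivations are equivalent iff their codes are equal. The code is obtained from a program by running it backwards in the editor, with a segment $\operatorname{code}(e)$ for each current occurrence $e$. Cursor moves are reversed. To undo a rule $\pi\colon\alpha\to\beta$, insert $|\alpha|-1$ segments $\rightarrow$ and move past them. Then insert the segment $\pi$ and concatenate it with the next $|\beta|$ segments. This script has linear length and its text is the code. Now apply Lemma 4. □

If we replace the objects in a list operation by their shapes, we get a string rewriting rule. Its name records the operation. A derivation over such rules is a *protocol*, and the *depth* of a set of rules is the largest type in it. A protocol is *valid* if its operations can be carried out on actual objects, starting from the row ¢, with the shapes stated in the rules. Thus validity means that each *left* and *right* finds an object of the announced shape, and that each *drop* finds an empty list.

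**Lemma 7.** *For every finite set of such rules, the programs of valid protocols form a cheap language.*

**Proof:** We use induction on the depth $d$. For $d=0$ every protocol is valid. Let $d>0$.

We write the lists of type $d$ between two new letters $[$ and $]$. Their elements are written as shapes $X$ with a colour $\mathsf l$ or $\mathsf r$, and such coloured symbols are called *hidden*. The list operations of type $d$ become
$$\begin{aligned}
&\text{wrap: } X\to[\,X^{\mathsf l}\,]\ \text{ or }\ X\to[\,X^{\mathsf r}\,], &&\text{join: }\ ]\,[\ \to\lambda, &&\text{drop: }\ [\,]\to\lambda,\\
&\text{left: }\ [\,X^{\mathsf l}\to X\,[\,, &&\text{right: } X^{\mathsf r}\,]\to\ ]\,X .
\end{aligned}$$
A plain rule $\alpha X\beta\to\alpha'X\beta'$ with $X$ of type $d$ becomes the two rules $\alpha[\ \to\alpha'[$ and $]\beta\to\ ]\beta'$. All other rules are kept. We call the resulting rules *bracket rules*. When the colours are erased, the new rules become plain rules, so we get a set of depth less than $d$.

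The *outline* of a bracket rule, or of a derivation over bracket rules, is obtained by deleting the hidden symbols and keeping the names of the rules. All left-hand sides remain nonempty.

Let $P$ be a protocol, and choose a colour for each of its wraps of type $d$. Writing $[\,]$ for the shape $d$ translates $P$, step by step, into a derivation $Q$ over the outlines of the rules. This does not require $P$ to be valid.

We also attach two *counts*, one for each colour, to each list of type $d$ in $P$. A wrap gives count $1$ to its colour and $0$ to the other. A join adds the counts, and plain rules keep them. A *left* decreases the count of $\mathsf l$, and a *right* that of $\mathsf r$.

**Claim.** $P$ is valid iff there are a choice of colours and a derivation $F$ over the bracket rules such that

1. the outline of $F$ is equivalent to $Q$;
2. no count becomes negative, and both counts of a list are zero when it is dropped;
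3. $F$ with the colours erased is a valid protocol.

Conditions 1 and 3 persist when $F$ is replaced by an equivalent derivation. Indeed, a swap in $F$ induces a swap in the outline, and swapped operations act on different objects.

Suppose that $P$ is valid. Colour each object wrapped into a list of type $d$ according to the end through which it next leaves its list. The execution of $P$, with the lists of type $d$ written out, is a suitable $F$.

Conversely, assume 1–3. By 1 we can identify the steps of $F$, and its occurrences that are not hidden, with those of $Q$. We show by induction on $j$ that $F$ can be rearranged by swaps so that it begins with the first $j$ steps of $Q$. After such a beginning, the word of $F$ is the word of $Q$ with hidden symbols inserted into the factors $[\,]$. The numbers of hidden symbols of the two colours in each such factor are its counts.

Let $o$ be the next step of $Q$. By (∗) it suffices to show that its inputs in $F$ are present and adjacent. This is immediate unless $o$ is a *drop*, *left* or *right* of type $d$, because the other left-hand sides contain neither a hidden symbol nor the factor $[\,]$. For a *drop* it follows from 2.

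Let $o$ be a *left*, acting on the opening bracket of a factor $[\,U\,]$. By 2, $U$ contains a symbol $Y$ of colour $\mathsf l$. Let $X$ be the first symbol of $U$, and suppose that it has colour $\mathsf r$. The factor from $X$ to $Y$ consists of hidden symbols, and it stays contiguous until one of them is consumed. This must happen, as $F$ ends in $\lambda$. A hidden symbol is consumed only together with an adjacent bracket. So the first such step removes $X$ by *left* or $Y$ by *right*, and the colours exclude both.

Hence $X$ has colour $\mathsf l$. It remains next to the opening bracket until one of the two is consumed, and it can only be consumed together with that bracket. The bracket is consumed by $o$. So the inputs of $o$ are this bracket and $X$, as required. The case *right* is symmetric.

The fully rearranged $F$ performs the operations of $P$ in their original order, with the lists of type $d$ written out. By 3 it can be carried out on actual objects. Thus $P$ is valid, and the claim is proved.

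Given a program for $P$ of length $n$, a guarded machine guesses the colours and a program for $F$. A suitable $F$ has at most $2n$ steps, so by Lemma 6 it can be chosen with a program of length $O(n)$. Programs for $Q$ and for the outline of $F$ are computed in ordinary linear time. Condition 1 is a cheap test by Lemma 6, and condition 3 by the induction hypothesis.

Condition 2 is tested separately for each colour. We follow $P$ in the editor, keeping one segment for each list of type $d$, and an extra leftmost segment that is initially $\mathsf{new}$.

- A wrap creates the segment $\mathsf{new}\,{+}$ if it has the colour in question, and $\mathsf{new}$ otherwise.
- A join concatenates the two segments and appends $\mathsf{add}$.
- An operation that decreases the count appends $-$.
- A drop appends $\mathsf{zero}$ and attaches the segment to its left neighbour.

By induction, the commands in the segment of a list reproduce the history of its count and leave one counter with this count on the stack. The segment of a dropped list leaves the stack unchanged. So the text of this script is legal iff condition 2 holds for the colour. The script has length $O(n)$, and Lemmas 4 and 5 apply. □

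We can now prove the main theorem.

**Theorem 2.** *Let $M$ be a generalized restarting automaton and $\sigma$ a bounded strategy. Assume that every $w\in L(M,\sigma)$ can be reduced to a simple word by $O(|w|)$ $\sigma$-reductions, as is the case when $M$ is shrinking. Then $L(M,\sigma)$ is cheap, and it is accepted by an alphabetic 7-SLT-R-automaton.*

**Proof:** By Lemma 2, a nondeterministic list machine accepts $L(M,\sigma)$ with $O(n)$ operations on each accepted input of length $n$. Let it dismantle its row before it accepts. It repeatedly takes the first object behind ¢, deletes it if it is a letter, and applies *left* or *drop* if it is a list. Finally it deletes ¢. The row stays bounded. Every *left* and every *drop* can be charged to an earlier wrap, and every deletion to the creation of the letter. So the number of operations remains $O(n)$.

An ordinary Turing machine simulates the list machine while keeping only the shapes of the objects in the row. Whenever an end of a list is examined, it guesses the outcome, that is, the shape of the removed object or the emptiness of the list. It writes down a program of the resulting protocol. As the row is bounded, this program has length $O(n)$.

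The protocol is valid iff all guesses were correct, and by Lemma 7 this is a cheap test. Hence $L(M,\sigma)$ is cheap, and Lemma 3 provides the automaton. □

With the strategies of Example 1 we obtain the following theorem.

**Theorem 3.** *Let $M$ be shrinking. If $M$ is correctness preserving, or if the number of sites in a word is bounded, then $L(M)$ is accepted by an alphabetic 7-SLT-R-automaton. In particular,*
$$\mathcal L(\mathsf{det\text{-}RLWW})\subseteq\mathcal L(7\text{-}\mathsf{SLT\text{-}R}).$$

Finally we turn to RWW-automata. They restart immediately after rewriting, so they may have arbitrary regular left constraints but see only a bounded part of the right context. We use a reduction of Jurdziński and Otto.

**Fact 1 ([7]).** *There is a constant $m$ such that, for every $L\in\mathcal L(\mathsf{RRWW})$, the image of $L$ under the morphism $a\mapsto a\#^m$, where $\#$ is a new letter, belongs to $\mathcal L(\mathsf{RWW})$.*

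**Theorem 4.** *All languages covered by Theorem 2 belong to $\mathcal L(\mathsf{RWW})$. In particular, $\mathcal L(\mathsf{det\text{-}RLWW})\subseteq\mathcal L(\mathsf{RWW})$.*

**Proof:** Such a language $L\subseteq\Sigma^*$ is cheap. Take a new letter $\bar u$ for each $u\in\Sigma^*$ with $m+2\le|u|\le2m+3$, and let
$$L'=\{\bar u_1\cdots\bar u_j\mid u_1\cdots u_j\in L\}.$$
Expanding the letters takes linear time, so $L'$ is cheap. By Lemma 3 and Fact 1, its image under $\bar u\mapsto\bar u\#^m$ is accepted by an RWW-automaton $M'$. We may assume that the alphabet of $M'$ is disjoint from $\Sigma$.

An RWW-automaton for $L$ decides inputs shorter than $m+2$ directly. Otherwise, as long as the word begins with a letter of $\Sigma$, it replaces a suffix $u$ of the maximal prefix from $\Sigma^*$ by the shorter word $\bar u\#^m$. When no letter of $\Sigma$ is left, it behaves like $M'$. □

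## 6 Conclusions

Strictly locally testable constraints were introduced for the sake of learning. For languages with a correctness preserving analysis by reduction, our results have the following consequences.

1. The restriction costs no expressive power. Each such language has an automaton in the class that is learnable by the protocol of [9].
2. The parameter $k$ can be fixed in advance. The negative examples that serve in [9] to find $k$ are not needed for these automata.
3. The constraints are particularly easy to learn. Suppose that the teacher presents the simple words and the reductions of accepting computations, indicating the meta-instruction and the rewritten factor as in [9]. For each instruction the learner collects the letters seen on the left and on the right. Its conjectures only grow and never exceed the target. So they stabilize at an automaton that admits all presented computations and accepts the target language.
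4. A given correctness preserving analysis can be executed in linear time on a pointer machine, however complicated its regular constraints are.

The examples in item 3 are reductions of the new automaton and contain its auxiliary symbols. Our construction preserves the input language, but not the original reductions.

Two questions remain open. We do not know whether the SLT-R-automaton can itself be made correctness preserving. We also do not know whether $\mathcal L(\mathsf{SLT\text{-}R})=\mathcal L(\mathsf{RRWW})$. By Theorem 2, a separating language could not be accepted by any shrinking automaton under any bounded strategy.

## References

1. A. Amarilli, L. Jachiet, and C. Paperman. Dynamic membership for regular languages. In *ICALP 2021, Proc.*; arXiv:2102.07728.
2. G. S. Frandsen, P. B. Miltersen, and S. Skyum. Dynamic word problems. *Journal of the ACM*, 44 (1997), 257–271.
3. M. Ganardi, L. Jachiet, M. Lohrey, and T. Schwentick. Low-latency sliding window algorithms for formal languages. In *FSTTCS 2022, Proc.*; arXiv:2209.14835.
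4. T. V. Griffiths. Some remarks on derivations in general rewriting systems. *Information and Control*, 12 (1968), 27–54.
5. J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the AMS*, 117 (1965), 285–306.
6. P. Jančar, F. Mráz, M. Plátek, and J. Vogel. Restarting automata. In *FCT'95, Proc.*, LNCS **965**, Springer, 1995, 283–292.
7. T. Jurdziński and F. Otto. Shrinking restarting automata. *International Journal of Foundations of Computer Science*, 18 (2007), 361–385.
8. H. Messerschmidt and F. Otto. On determinism versus nondeterminism for restarting automata. *Information and Computation*, 206 (2008), 1204–1218.
9. F. Mráz, F. Otto, and M. Plátek. Learning analysis by reduction from positive data. In *ICGI 2006, Proc.*, LNCS **4201**, Springer, 2006, 125–136.
10. G. Niemann and F. Otto. Further results on restarting automata. In *Words, Languages and Combinatorics III, Proc.*, World Scientific, 2003, 352–369.
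11. M. Plátek. Two-way restarting automata and j-monotonicity. In *SOFSEM 2001, Proc.*, LNCS **2234**, Springer, 2001, 316–325.
12. I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72 (1990), 65–94.
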